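# Confidence Regions of Arbitrary Convex Shape for Trends in Linear Time Series: a Sieve Bootstrap with Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a deterministic trend observed in AR(∞) noise whose innovations are i.i.d. with four moments. A simultaneous confidence region is specified by a convex Lipschitz function of the whole noise vector, for example a maximum over arbitrarily many linear smoothers. We ask whether one resampling scheme can calibrate all such regions, given a uniformly consistent pilot estimate of the trend and an autoregressive fit which is consistent in a weighted $\ell^1$-norm.

The answer is yes. We permute the estimated innovations, add a random level, and randomize the critical value by a vanishing relative amount. The coverage then tends to the nominal level uniformly over all convex Lipschitz functions. A deterministic enlargement by the same amount gives at least the nominal level. No limiting distribution, Gaussian approximation, innovation density or restriction on bandwidths is needed.

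We also characterize when the usual sieve bootstrap estimates the laws of all these statistics to first order. It does so if and only if the quantile range $F^{-1}(1-u)-F^{-1}(u)$ of the innovations is slowly varying as $u\to0$. The proofs rest on a dimension-free comparison through Lorenz curves.

*Key words and phrases.* AR(∞), convex order, kernel smoothing, Lorenz curve, majorization, multiscale statistic, simultaneous inference, slow variation, wavelets.

*Short title:* Convex Confidence Regions for Trends

## 1 Introduction

Suppose that $Y_t=s(t)+Z_t$, $t=1,\dots,n$, where $s$ is a deterministic trend and $\{Z_t\}$ is stationary noise. Bühlmann (1996) proposed to construct confidence regions for $s$ with the autoregressive sieve bootstrap, cf. Kreiss (1988), Bühlmann (1997). A main motive was that the user, rather than the available limit theory, should choose the shape of the region and the range over which it is simultaneous. His theorems cover finite-dimensional regression and kernel smoothers at a point. They leave open how much of this freedom the bootstrap really provides.

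Later work has proceeded by classes of statistics, mostly through Gaussian approximation. See Wu and Zhao (2007) and Friedrich et al. (2020) for kernel smoothers, and Kreiss et al. (2011) for the range of validity of the sieve bootstrap. The multiscale procedure of Khismatullina and Vogt (2020) requires windows longer than $n^{2/q}$ when the noise has $q$ moments. Well below this length, Gaussian calibration can fail completely.

For independent data there are general results on maxima of many sums, cf. Chernozhukov et al. (2017, 2026), Deng and Zhang (2020). They restrict the number of sums and the size of single summands. Austern and Syrgkanis (2020) replace asymptotic normality by stability conditions on the statistic. Arlot et al. (2010) treat general sublinear functions, but use independent replicates of a Gaussian or symmetric vector.

We treat all convex Lipschitz statistics of a single series at once. We keep Bühlmann's assumptions on the noise and require a uniformly consistent pilot trend and a consistent autoregressive fit, see (A1)–(A3). There are three results.

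1. A sieve bootstrap with permuted innovations gives asymptotically exact coverage, uniformly over all these statistics, after a vanishing randomization of the critical value (Theorem 3.1). This includes cases in which it does not estimate the law of the statistic consistently.
2. The randomization can be omitted for maxima of linear statistics under explicit conditions. These cover kernel bands over the whole sample at the usual bandwidths (Theorem 3.2).
3. The original sieve bootstrap estimates the laws of all these statistics to first order if and only if the quantile range of the innovations is slowly varying (Theorem 3.3).

Permuting residuals is an old idea, cf. Freedman and Lane (1983). Its value under heavy tails was shown by LePage and Podgórski (1996) and, for the coefficients of an autoregressive sieve, by Cavaliere et al. (2016). Cavaliere and Georgiev (2020) explain how a bootstrap can be valid by estimating a conditional law. Our comparison argument is related to the coupling of Bickel and Freedman (1981) and to Hoeffding's (1963) use of convexity for sampling schemes, and its ingredients from majorization theory are classical. The contribution here is the uniformity over all convex Lipschitz statistics, together with the characterization in Theorem 3.3.

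Section 2 describes the procedure and section 3 states the results. Section 4 shows that the standard alternatives lack the same property, and section 5 concludes. The proofs are in an appendix.

## 2 The model and the permutation procedure

Let

$$Y_t=s(t)+Z_t,\qquad \sum_{j=0}^\infty\phi_jZ_{t-j}=\varepsilon_t,\quad \phi_0=1,\tag{2.1}$$

where the $\varepsilon_t$ are i.i.d. with law $F$ and quantile function $Q$. The trend may depend on $n$. We write $Y,s,Z$ for the vectors indexed by $1,\dots,n$.

A pair $(f,T)$ of functions on $\mathbb R^n$ is called *admissible* if $T$ is a nonzero seminorm, $f$ is convex, and

$$|f(z)-f(z')|\le T(z-z')\quad\text{for all }z,z'.$$

The main case is $f=T$. Given a critical value $\hat c$, the confidence region is $\{s'\in\mathbb R^n: f(Y-s')\le\hat c\}$. It contains $s$ exactly when $f(Z)\le\hat c$.

**Example 2.1** (Linear smoothers). Take weight vectors $w_1,\dots,w_M$, constants $\lambda_j$, and

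$$f(z)=\max_j(\langle w_j,z\rangle-\lambda_j),\qquad T(z)=\max_j|\langle w_j,z\rangle|.\tag{2.2}$$

With normalized kernel weights and their negatives, this gives a band for the smoothed trend. A known bound on the smoothing bias turns it into a band for $s$. All locations and all bandwidths may be included, so that the bandwidth can be chosen afterwards. The $\lambda_j$ allow scale corrections as in Dümbgen and Spokoiny (2001).

**Example 2.2** (Wavelet shrinkage). Let $\{w_j\}$ be an orthonormal wavelet basis of $\mathbb R^n$, including the finest level, and let $f(z)=T(z)=\max_j|\langle w_j,z\rangle|$. Put $\theta_j=\langle w_j,s\rangle$, and obtain $\hat\theta_j$ by soft thresholding $\langle w_j,Y\rangle$ at $\hat c$. As in Donoho (1995), the coverage event implies $|\hat\theta_j|\le|\theta_j|$ and $|\hat\theta_j-\theta_j|\le\min(|\theta_j|,2\hat c)$ for all $j$.

Further examples are $\ell^q$ and Besov norms, the maximal modulus of the Fourier transform, and the distance to a convex cone.

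### 2.1 The resampling scheme

Choose an order $p=p(n)\ge1$, and put $I=\{p+1,\dots,n\}$ and $N=n-p$.

**Step 1:** Compute a pilot estimate $\tilde s$ of the trend.

**Step 2:** Fit autoregressive coefficients $\hat\phi_1,\dots,\hat\phi_p$ to $Y-\tilde s$. Set $\hat\phi_0=1$ and $\hat\phi_j=0$ for $j>p$. Center the residuals $\sum_j\hat\phi_j(Y_{t-j}-\tilde s(t-j))$, $t\in I$, at their mean. Call the resulting vector $\hat\varepsilon$, its empirical law $\hat F$ and its variance $\hat\sigma^2$.

**Step 3:** Draw a uniform permutation $\pi$ of $I$ and an independent $\zeta\sim\mathcal N(0,1)$. Put

$$\varepsilon_t^*=\hat\varepsilon_{\pi(t)}+\hat\sigma\zeta/\sqrt N,\qquad t\in I.$$

For the starting period $t\le p$, draw the $\varepsilon_t^*$ independently from $\hat F$.

**Step 4:** Let $Z^*$ be the causal solution of $\sum_j\hat\phi_jZ^*_{t-j}=\varepsilon_t^*$.

Under the assumptions below, this solution exists with probability tending to one. The usual sieve bootstrap differs only in step 3, where it draws all innovations independently from $\hat F$. We denote its output by $Z^\dagger$. The permutation uses every large innovation exactly once, and the term in $\zeta$ restores the variability removed by centering.

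### 2.2 Confidence regions

Fix $0<\alpha<1$. Let $\hat q$ be the $(1-\alpha)$-quantile of $f(Z^*)$ given the data, and let $\hat\mu=\mathbb E^*T(Z^*)$.

A general convex statistic can have atoms, or can be more concentrated than the estimation error. We therefore break near-ties at random. Take a small $\eta=\eta_n>0$ and uniform variables $V,V^*$ on $(0,1)$, independent of each other and of everything else. Let $\hat q_\eta$ be the bootstrap $(1-\alpha)$-quantile of $f(Z^*)+\eta\hat\mu V^*$, and set

$$\hat c=\hat q_\eta-\eta\hat\mu V.\tag{2.3}$$

Then $|\hat c-\hat q|\le\eta\hat\mu$. A nonrandomized alternative is $\hat q+\eta\hat\mu$.

## 3 Bootstrapping convex statistics

We use the following assumptions.

**(A1)** $\mathbb E\varepsilon_t=0$, $\mathbb E\varepsilon_t^2=\sigma^2>0$ and $\mathbb E\varepsilon_t^4<\infty$.

**(A2)** $\sum_jj|\phi_j|<\infty$, and $\Phi(z)=\sum_j\phi_jz^j$ has no zero in $|z|\le1$.

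**(A3)** The order $p$ is nonrandom, $p=O(n^{1/4})$, and for some $b_n\to0$,

$$\sum_{j\ge1}j|\hat\phi_j-\phi_j|+\max_{1\le t\le n}|\tilde s(t)-s(t)|=O_P(b_n).$$

Throughout, $\delta_n=b_n+n^{-1/10}$. Any estimator satisfying (A3) may be used.

**Lemma 3.1** *Assume (A1), (A2) and $\max_t|\tilde s(t)-s(t)|=O_P(\gamma_n)$. If $p\to\infty$ and $p^2(n^{-1/2}+\gamma_n)\to0$, then the Yule–Walker estimates satisfy (A3) with*

$$b_n=p^2(n^{-1/2}+\gamma_n)+\sum_{j>p}j|\phi_j|.$$

For instance, let $s(t)=m(t/n)$ with $m$ Hölder continuous of any exponent $\beta\in(0,1]$. Averaging over disjoint blocks of length about $n^{2/3}$ gives $\gamma_n=n^{-1/4}+n^{-\beta/3}$, by a fourth moment bound. Take $p=\lfloor(\log n)^2\rfloor$. If $\sum_jj^2|\phi_j|<\infty$, then $\delta_n=o(1/p)$, and $\eta_n=1/p$ can be used below. For causal and invertible ARMA noise, $\delta_n$ is bounded by a negative power of $n$.

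We compare laws on the line by the stop-loss distance

$$d(X,X')=\sup_c|\mathbb E(X-c)_+-\mathbb E(X'-c)_+|.$$

For $w>0$ and an independent uniform $V$ we have $\mathbb P[X+wV>c]=\{\mathbb E(X-c+w)_+-\mathbb E(X-c)_+\}/w$. Hence

$$\sup_c\big|\mathbb P[X+wV\le c]-\mathbb P[X'+wV\le c]\big|\le 2d(X,X')/w.\tag{3.1}$$

In particular, the $u$-quantile of $X'$ exceeds the $(u+\omega)$-quantile of $X$ by at most $2d(X,X')/\omega$.

### 3.1 A dimension-free comparison

For a law $G$ with mean zero and quantile function $Q_G$, put

$$L_G(u)=\int_{1-u}^1Q_G(v)\,dv,\qquad D_G(u)=L_G(u)+L_G(1-u).$$

The Lorenz curve $L_G$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\int|x|\,dG$. Therefore

$$D_G(u)\ge\min(u,1-u)\int|x|\,dG(x).\tag{3.2}$$

For centered laws $G',G$, with $G$ nondegenerate, define

$$\rho(G',G)=\sup_{0<u<1}\frac{|L_{G'}(u)-L_G(u)|}{D_G(u)}.$$

We use the same notation for centered vectors, which stand for their empirical laws.

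**Lemma 3.2** *Let $S$ be a seminorm on $\mathbb R^N$, and let $g$ be convex with $|g(x)-g(x')|\le S(x-x')$. Then*

$$|\mathbb Eg(X')-\mathbb Eg(X)|\le2\rho(G',G)\,\mathbb ES(X)$$

*in each of the following cases:*

*(i) $X$ and $X'$ have i.i.d. coordinates with laws $G$ and $G'$;*

*(ii) $X$ and $X'$ are uniform random permutations of centered vectors with empirical laws $G$ and $G'$.*

The bound does not involve $N$. In case (ii) it is sharp up to the factor 2: let $g(x)$ be the sum of the $k$ largest coordinates, put $S(x)=\max(g(x),g(-x))$, and maximize over $k$. Since $(g-c)_+$ satisfies the same assumptions as $g$, the lemma also bounds $d(g(X'),g(X))$.

### 3.2 Coverage for all shapes

To describe the size of our regions, let $Z^\circ$ be the output of an ideal version of the scheme. It uses the true $\phi$ and $\sigma$, draws the starting period from $F$, and permutes the true centered innovations

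$$\varepsilon^\circ=(\varepsilon_t-\bar\varepsilon)_{t\in I},\qquad\bar\varepsilon=N^{-1}\sum_{t\in I}\varepsilon_t.$$

Laws of resampled quantities are always conditional on the original process. Let $\mu^\circ$ be the conditional mean of $T(Z^\circ)$. Suprema over $(f,T)$ run over all admissible pairs on $\mathbb R^n$.

**Theorem 3.1** *Assume (A1)–(A3).*

*(i) If $\eta_n/\delta_n\to\infty$, then the critical value (2.3) satisfies*

$$\sup_{(f,T)}\big|\mathbb P[f(Z)\le\hat c]-(1-\alpha)\big|\to0.$$

*Consequently $\liminf_n\inf_{(f,T)}\mathbb P[f(Z)\le\hat q+\eta_n\hat\mu]\ge1-\alpha$.*

*(ii) We have*

$$\sup_{(f,T)}\frac{d(f(Z^*),f(Z^\circ))+|\hat\mu-\mu^\circ|}{\mu^\circ}=O_P(\delta_n).$$

*Moreover $\mathbb E\mu^\circ\le C\,\mathbb ET(Z)$, where $C$ depends only on $F$.*

By (ii) and (3.1), when $\eta_n\to0$ the critical value lies between ideal quantiles of levels $1-\alpha\pm o(1)$, up to an error $o_P(\mathbb ET(Z))$. The coverage in (i) is thus obtained with no first order increase in size over the ideal scheme.

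The pilot can be avoided at a computational cost. Run the scheme with $\tilde s=s'$ for each candidate $s'$, and retain $s'$ if $f(Y-s')\le\hat c(s')$. At the true trend Lemma 3.1 applies with $\gamma_n=0$. So (i) holds for this region, which need not be convex, for every trend sequence.

### 3.3 Bands without randomization

**Theorem 3.2** *Assume (A1)–(A3). Let $(f,T)$ be as in (2.2), with $\|w_j\|_2\ge1$ and $\|w_j\|_\infty\le\tau_n\|w_j\|_2$ for all $j\le M=M_n$. If*

$$\tau_n^2\log^7(Mn)\to0\qquad\text{and}\qquad\delta_n\,\mathbb ET(Z)\sqrt{\log(Mn)}\to0,$$

*then $\mathbb P[f(Z)\le\hat q]\to1-\alpha$.*

Consider polynomially many kernel weight vectors of unit length with bandwidths at least $h$, so that $\tau_n=O((nh)^{-1/2})$. If $\mathbb E|\varepsilon_t|^q<\infty$, Lemma 8 of Chernozhukov et al. (2015) gives

$$\mathbb ET(Z)=O\big(\sqrt{\log n}+\tau_nn^{1/q}\log n\big).$$

With four moments and $\delta_n=o((\log n)^{-3/2})$, the theorem therefore covers all $h\ge n^{-1/2}$. If all moments exist and $\delta_n$ decays like a power of $n$, it requires only $nh/\log^7n\to\infty$.

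### 3.4 The usual sieve bootstrap

Put $r(u)=Q(1-u)-Q(u)$, $0<u<1$. This function is nonincreasing and is positive near zero.

**Theorem 3.3** *Under (A1)–(A3) the following are equivalent.*

*(a) $r$ is slowly varying at zero, that is, $r(u)/r(2u)\to1$ as $u\to0$.*

*(b) $\sup_{(f,T)}d(f(Z^\dagger),f(Z))/\mathbb ET(Z)\to0$ in probability.*

*(c) $\sup_{(f,T)}d(f(Z^*),f(Z))/\mathbb ET(Z)\to0$ in probability.*

*Here $f(Z)$ has its unconditional law. The equivalence also holds if the suprema are restricted to $f=T$.*

Condition (a) is the analogue for the sample range of Gnedenko's (1943) condition for relative stability of the maximum. It holds for bounded, Gaussian, gamma, Poisson and lognormal innovations. It fails for Student's laws, including the $t_6$ law in Bühlmann's simulations. When it fails, neither scheme estimates all the laws, but the permutation scheme still has the right coverage by Theorem 3.1.

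## 4 Classical approaches

The following examples satisfy (A1) and (A2). In each of them we give the competing method the true trend.

### 4.1 Gaussian calibration

Let the noise be i.i.d. and symmetric, with $\mathbb P[|\varepsilon_t|>x]\sim x^{-q}$ for some $q>4$. Let $T$ be the largest absolute sum over disjoint windows of length $\ell$, divided by $\sqrt\ell$. The window containing the largest innovation makes $T(Z)$ at least of order $n^{1/q}\ell^{-1/2}$ in probability. The Gaussian critical value is $O(\sqrt{\log n})$. If $\ell\log n=o(n^{2/q})$, the coverage tends to zero, even with known variance.

### 4.2 Resampling blocks

Let $Z_t=Z_{t-1}/2+\varepsilon_t$ with $\varepsilon_t$ uniform on $[-1,1]$, and let $T(z)=\max_{t\ge2}|z_t-z_{t-1}/2|$. Then $T(Z)\to1$. At a junction of two resampled blocks, the adjacent values are independent draws from laws converging to the marginal law, whose support is $[-2,2]$. The moving block bootstrap statistic therefore tends to 3 for every block length $o(n)$. Both sieve schemes give the correct limit, by Theorem 3.3.

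### 4.3 Resampling with replacement

Take the noise of section 4.1 and the true autoregressive coefficients. Let $T(z)=\max_{t\le cn}|z_t|$, where $\alpha<c<\min(1,-\log(1-\alpha))$.

The largest absolute residual is drawn at one of the first $cn$ times with limiting probability $1-e^{-c}<\alpha$. So the bootstrap quantile is eventually at most the second largest absolute residual. The ratio of the second largest to the largest has a continuous limit law on $(0,1)$, and the largest true innovation falls in the window with limiting probability $c$. The asymptotic coverage is therefore at most $1-c<1-\alpha$, even after a vanishing relative enlargement. Thus Theorem 3.1 would be false with the usual step 3.

## 5 Summary and discussion

For AR(∞) noise with i.i.d. innovations, one resampling scheme calibrates the regions given by all convex Lipschitz statistics. Convexity reduces the comparison of two high-dimensional laws to that of two Lorenz curves. Permutation removes the need to estimate the ends of these curves. Theorem 3.3 says exactly when the empirical ends are already accurate enough.

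The results have limits. The i.i.d. structure of the innovations is essential to the proofs. The shape is chosen before seeing the data. Outside Theorem 3.2 we use a small randomization or enlargement. We do not claim that $\delta_n$ is optimal, and we have not studied finite sample behavior. For wavelets we calibrate the threshold, which is different from estimating the law of the thresholded estimator.

## Appendix

Constants $C$ depend only on $F$ and $\phi$. In the proofs of Theorems 3.1 and 3.3, the factors written $O_P(\cdot)$ and $o_P(\cdot)$ in bounds for general $(f,T)$ do not depend on $(f,T)$. This gives the asserted uniformity.

We write $W_1$ for the $L^1$ Wasserstein distance. The empirical law of $N$ innovations has expected $W_1$-distance at most $N^{-1/2}\int\sqrt{F(1-F)}=O(N^{-1/2})$ from $F$. By Wiener's lemma, $1/\Phi(z)=\sum_j\psi_jz^j$ with $\sum_jj|\psi_j|<\infty$.

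**Proof of Lemma 3.1.** Let $\Delta(j)$, $|j|\le p$, be the errors of the sample autocovariances of $Y-\tilde s$. The sample autocovariances of $Z$ have mean square error $O(1/n)$ uniformly in $j$. The pilot changes them by $O_P(\gamma_n)$ uniformly. Hence $\|\Delta\|_2=O_P(p^{1/2}(n^{-1/2}+\gamma_n))$ and $\|\Delta\|_1=o_P(1)$. As the spectral density is bounded below, the sample Toeplitz matrix has an inverse of operator norm $O_P(1)$.

Let $\phi^{(p)}$ be the theoretical Yule–Walker coefficients, with $\phi_0^{(p)}=1$. Baxter's (1962) inequality, cf. Kreiss et al. (2011), states that for large $p$,

$$\sum_{j\le p}j|\phi_j^{(p)}-\phi_j|\le C\sum_{j>p}j|\phi_j|.$$

Subtracting the two systems of Yule–Walker equations and using Young's inequality gives $\|\hat\phi-\phi^{(p)}\|_2\le O_P(1)\|\phi^{(p)}\|_1\|\Delta\|_2$. Finally, $\sum_{j\le p}j|\hat\phi_j-\phi_j^{(p)}|\le p^{3/2}\|\hat\phi-\phi^{(p)}\|_2$. □

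**Proof of Lemma 3.2.** We use two classical facts. If centered laws satisfy $L_{G_1}\le L_{G_2}$, then $\int h\,dG_1\le\int h\,dG_2$ for all convex $h$ (Shaked and Shanthikumar, 2007, Th. 3.A.5). If centered vectors satisfy $L_x\le L_y$, then $x$ is a convex combination of permutations of $y$ (Marshall et al., 2011, Ch. 2). Put $\rho=\rho(G',G)$, which we may assume finite.

(i) The function $Q^\sharp(u)=Q_G(u)-Q_G(1-u)$ is nondecreasing and centered, with Lorenz curve $D_G$. Thus $Q_G+\rho Q^\sharp$ is nondecreasing, with Lorenz curve $L_G+\rho D_G\ge L_{G'}$. Let $U$ have i.i.d. uniform coordinates. Applying the first fact to one coordinate at a time gives

$$\mathbb Eg(X')\le\mathbb Eg\big(Q_G(U)+\rho Q^\sharp(U)\big)\le\mathbb Eg(X)+2\rho\,\mathbb ES(X),$$

because $Q_G(U)$ and $Q_G(1-U)$ both have the law of $X$. For the reverse inequality, compare $G$ with $Q_{G'}+\rho Q^\sharp$.

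(ii) Sort the two vectors $x,x'$ increasingly, and let $x^\sharp$ be $x$ minus its reversal. By the second fact, $x'$ is a convex combination of permutations of $x+\rho x^\sharp$. Likewise $x$ is one of permutations of $x'+\rho x^\sharp$. The map $y\mapsto\mathbb Eg(y_\pi)$ is convex and permutation invariant, and $\mathbb ES(x_\pi^\sharp)\le2\mathbb ES(x_\pi)$. Both inequalities follow. □

We now express the statistics in terms of innovations. For a sequence $x=(x_t)_{t\le n}$, put

$$\Psi x=\Big(\sum_j\psi_jx_{t-j}\Big)_{t=1}^n,\qquad S(x)=T(\Psi x).$$

Vectors indexed by a subset are extended by zero. Let $1_A$ be the indicator of $A$, write $1_t=1_{\{t\}}$, and put $\kappa=\max_{1\le t\le n}T(1_t)$. Since $T(z)\le\kappa\|z\|_1$,

$$S(1_t)\le C\kappa,\qquad\sum_{t\le p}S(1_t)\le\kappa\sum_j(p+j)|\psi_j|\le Cp\kappa.\tag{A.1}$$

By truncation, the second bound extends Lemma 3.2(i) to sequences indexed by all $t\le p$ or all $t\le n$. Also $1_t=\Psi(\sum_{j\le n-t}\phi_j1_{t+j})$, so that

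$$\kappa\le\|\phi\|_1\max_{1\le t\le n}S(1_t).\tag{A.2}$$

For a centered $x\in\mathbb R^I$ and $y\in\mathbb R$, let $\xi(x,y)$ be the random sequence which equals $x_\pi+yN^{-1/2}1_I$ on $I$ and, independently, is i.i.d. with law $F$ for $t\le p$. Let $\mathcal L(x,y)$ be the law of $f(\Psi\xi(x,y))$. Let $\mathcal L(x)$ be its mixture over $y=\sigma\zeta$, and put $\mu(x)=\mathbb ES(\xi(x,\sigma\zeta))$. Thus $f(Z^\circ)$ has law $\mathcal L(\varepsilon^\circ)$, and $\mu^\circ=\mu(\varepsilon^\circ)$.

**Lemma A.1** *We have $\mathbb ES(x_\pi)\le\mu(x)$ and $S(1_I)\le C\sqrt N\mu(x)$. If $N^{-1}\|x\|_1\ge\mathbb E|\varepsilon_0|/2$, then $\kappa\le C\mu(x)$. For $x\ne0$,*

$$d(\mathcal L(x',y'),\mathcal L(x,y))\le\{2\rho(x',x)+C|y'-y|\}\mu(x).\tag{A.3}$$

*Both $d(\mathcal L(x'),\mathcal L(x))$ and $|\mu(x')-\mu(x)|$ are at most $2\rho(x',x)\mu(x)$.*

*Proof:* The starting period, the permutation and the level are independent and centered. Jensen's inequality gives the first two bounds. It also gives $\mathbb E|\varepsilon_0|S(1_t)\le\mu(x)$ for $t\le p$. For $t\in I$,

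$$\mathbb E[x_\pi\mid\pi(t)]=\frac N{N-1}\,x_{\pi(t)}\,(1_t-N^{-1}1_I).$$

Hence $N^{-1}\|x\|_1S(1_t-N^{-1}1_I)\le\mu(x)$, and (A.2) gives the bound on $\kappa$. Formula (A.3) follows from Lemma 3.2(ii), applied conditionally on the starting period, and from the bound on $S(1_I)$. For the last assertion, integrate over $y=y'=\sigma\zeta$, taking $f=T$ for the means. □

**Lemma A.2** *Under (A1)–(A3), $\rho(\hat\varepsilon,\varepsilon^\circ)=O_P(b_n)$ and $\hat\sigma-\sigma=O_P(b_n+n^{-1/2})$.*

*Proof:* Put $e=(\hat\phi-\phi)*\psi$. Then $e_0=0$ and $\sum_jj|e_j|=O_P(b_n)$. Uniformly in $t\in I$, the uncentered residual equals $\varepsilon_t+\sum_je_j\varepsilon_{t-j}+O_P(b_n)$.

Replace each index $t-j$ by the element of $I$ congruent to it modulo $N$. If the index changes, it moves from $(p-j,p]$ to $(n-j,n]$. The total change is therefore at most

$$\sum_jj|e_j|\cdot\sup_{j\ge1}\frac1j\sum_{i=0}^{j-1}(|\varepsilon_{p-i}|+|\varepsilon_{n-i}|)=O_P(b_n),$$

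by the strong law of large numbers and stationarity. After centering,

$$\hat\varepsilon=\varepsilon^\circ+\sum_je_j\varepsilon^{\circ,j}+y,$$

where the $\varepsilon^{\circ,j}$ are cyclic shifts of $\varepsilon^\circ$, and $y$ is centered with $\|y\|_\infty=O_P(b_n)$. Taking Euclidean norms proves the assertion on $\hat\sigma$.

The map $x\mapsto L_x(u)$ is sublinear and permutation invariant, and $L_{-x}(u)=L_x(1-u)$. Hence

$$|L_{\hat\varepsilon}(u)-L_{\varepsilon^\circ}(u)|\le\|e\|_1D_{\varepsilon^\circ}(u)+\|y\|_\infty\min(u,1-u).$$

Now apply (3.2). □

**Proof of Theorem 3.1(ii).** With probability tending to one, $\kappa\le C\mu^\circ$ by Lemma A.1. We pass from $Z^\circ$ to $\Psi\varepsilon^*$ in four steps. Each changes one of the three independent parts of the innovations, and we condition on the other two.

1. In the starting period, replace $F$ by the empirical law of $\varepsilon^\circ$. Coordinatewise $W_1$-coupling and (A.1) bound the change in $d$ by $O_P(pn^{-1/2})\kappa=O_P(n^{-1/4})\mu^\circ$.
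2. Replace that empirical law by $\hat F$. By Jensen's inequality and the same coupling, the starting period after the first replacement has mean $S$-norm $O_P(1)\mu^\circ$. Lemmas 3.2(i) and A.2 bound the change by $O_P(b_n)\mu^\circ$.
3. Permute $\hat\varepsilon$ in place of $\varepsilon^\circ$. By Lemmas 3.2(ii), A.1 and A.2, the change is $O_P(b_n)\mu^\circ$.
4. Replace $\sigma$ by $\hat\sigma$. By Lemma A.1, the change is at most $C|\hat\sigma-\sigma|\mu^\circ$.

Taking $f=T$ shows that $\mathbb E^*S(\varepsilon^*)=(1+O_P(\delta_n))\mu^\circ$.

It remains to change the filter. We have $\hat\Phi(z)=\Phi(z)(1+\sum_je_jz^j)$. In the Banach algebra of sequences with norm $\sum_j(1+j)|a_j|$, the Neumann series gives

$$\Big(1+\sum_je_jz^j\Big)^{-1}=1+\sum_{j\ge1}\tilde e_jz^j,\qquad\sum_jj|\tilde e_j|=O_P(b_n).$$

With $B$ the backshift, $Z^*-\Psi\varepsilon^*=\sum_j\tilde e_j\Psi B^j\varepsilon^*$. The sequences $B^j\varepsilon^*$ and $\varepsilon^*$ have the same joint law on the coordinates $t\le n$ outside $\{p+1,\dots,p+j\}$. By (A.1), $\mathbb E^*S(B^j\varepsilon^*)\le\mathbb E^*S(\varepsilon^*)+Cj\kappa\hat\sigma$. Therefore

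$$\mathbb E^*T(Z^*-\Psi\varepsilon^*)\le O_P(b_n)\{\mathbb E^*S(\varepsilon^*)+\kappa\}.\tag{A.4}$$

This proves the bound on $d$, and the case $f=T$ gives the bound on $\hat\mu-\mu^\circ$.

Finally, $\mathbb E\mu^\circ\le\mathbb ET(Z)+2\sigma N^{-1/2}S(1_I)$. Conditioning on $\bar\varepsilon$ gives $\mathbb E|\bar\varepsilon|S(1_I)\le\mathbb ET(Z)$, and $\sqrt N\,\mathbb E|\bar\varepsilon|$ is bounded away from zero. □

Given the ordered innovations, the true law of $f(Z)$ is $\mathcal L(\varepsilon^\circ,\sqrt N\bar\varepsilon)$. The scheme treats these two arguments as independent, which in general they are not. The next lemma shows that a small change in the distance $\rho$ makes them so.

**Lemma A.3** *On a suitable probability space there are a sorted centered vector $x$, distributed as the sorted $\varepsilon^\circ$, and a standard normal $\zeta_0$ independent of $x$, such that*

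$$\rho(\varepsilon^\circ,x)+|\sqrt N\bar\varepsilon-\sigma\zeta_0|=O_P(n^{-1/10}).$$

*Let $\mathcal H$ be generated by $x$, $\zeta_0$ and the order statistics of $(\varepsilon_t)_{t\in I}$. Given $\mathcal H$, the law of $f(Z)$ is $\mathcal L(\varepsilon^\circ,\sqrt N\bar\varepsilon)$.*

*Proof:* Put $a=n^{-2/5}$. For $t\in I$ take mutually independent variables: $\chi_t$ Bernoulli with mean $2a$, $U_t^0$ uniform on $(0,a)\cup(1-a,1)$, and $U_t^1,U_t^2$ uniform on $(a,1-a)$. Set

$$(\varepsilon_t,\varepsilon_t')=\begin{cases}(Q(U_t^0),Q(U_t^0)),&\chi_t=1,\\(Q(U_t^1),Q(U_t^2)),&\chi_t=0.\end{cases}$$

Each of the two samples is i.i.d. with law $F$. Let $x$ be $\varepsilon'$ centered and sorted.

With probability tending to one, the samples share their $\lceil aN/2\rceil$ largest and their $\lceil aN/2\rceil$ smallest values. For $\min(u,1-u)\le a/2$ we then have

$$|L_{\varepsilon^\circ}(u)-L_x(u)|=\min(u,1-u)\,|\bar\varepsilon-\bar\varepsilon'|.$$

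For all other $u$, the difference is at most twice the $W_1$-distance between the two empirical laws, which is $O_P(n^{-1/2})$. By (3.2), $\rho(\varepsilon^\circ,x)=O_P(n^{-1/2}/a)=O_P(n^{-1/10})$.

By (A1) and the Cauchy–Schwarz inequality, $\mathbb E(\varepsilon_t-Q(U_t^1))^2\le Ca^{1/2}$. Hence

$$W=N^{-1/2}\sum_{t\in I}\{Q(U_t^1)-\mathbb EQ(U_t^1)\}$$

is within $Ca^{1/4}=Cn^{-1/10}$ of $\sqrt N\bar\varepsilon$ in $L^2$. The $L^1$ Berry–Esseen theorem (Chen et al., 2011, Ch. 4) puts $W$ within $W_1$-distance $CN^{-1/2}$ of the normal law with the same variance. So there is a standard normal $\zeta_0$, a function of $W$ and an independent uniform variable, with $\mathbb E|W-\sigma\zeta_0|\le Cn^{-1/10}$. It is independent of $x$, since $x$ does not involve the $U_t^1$.

The variables generating $\mathcal H$ are unchanged when the i.i.d. quadruples $(\chi_t,U_t^0,U_t^1,U_t^2)$ are permuted, and the whole construction is independent of $(\varepsilon_t)_{t\le p}$. This proves the last assertion. □

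**Proof of Theorem 3.1(i).** Take $x$ from Lemma A.3 and write $\mu=\mu(x)$. We work on the $x$-measurable event $N^{-1}\|x\|_1\ge\mathbb E|\varepsilon_0|/2$. Its probability tends to one, and on it $\mu>0$.

Let $H$ and $H_y$ be the distribution functions of $X+\eta\mu V$ when $X$ has law $\mathcal L(x)$ and $\mathcal L(x,y)$ respectively. They are Lipschitz with constant $1/(\eta\mu)$. For any $x$-measurable $k$, Lemma A.3, (A.3) and (3.1) give

$$\mathbb P[f(Z)+\eta\mu V\le k\mid\mathcal H]=H_{\sigma\zeta_0}(k)+O_P(\delta_n/\eta).$$

Since $\zeta_0$ is independent of $x$, we have $\mathbb E[H_{\sigma\zeta_0}(k)\mid x]=H(k)$. By bounded convergence,

$$\mathbb P[f(Z)+\eta\mu V\le k]=\mathbb EH(k)+o(1),\tag{A.5}$$

uniformly in $(f,T)$ and $k$.

By part (ii) and Lemmas A.1 and A.3, the bootstrap law of $f(Z^*)$ is within $O_P(\delta_n)\mu$ of $\mathcal L(x)$ in the distance $d$, and $|\hat\mu-\mu|\le O_P(\delta_n)\mu$. The uniform laws on $(0,\eta\mu)$ and $(0,\eta\hat\mu)$ are within $|\hat\mu-\mu|/\mu$ in total variation. By (3.1), the bootstrap distribution function of $f(Z^*)+\eta\hat\mu V^*$ is therefore uniformly within $o_P(1)$ of $H$.

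Fix $0<\omega<\min(\alpha,1-\alpha)$, and let $k_\pm$ be the quantiles of $H$ of levels $1-\alpha\pm\omega$. With probability tending to one,

$$k_-\le\hat q_\eta\le k_+,\qquad|\hat\mu-\mu|\le\omega\mu.\tag{A.6}$$

On this event,

$$\{f(Z)+\eta\mu V\le k_--\omega\eta\mu\}\subset\{f(Z)\le\hat c\}\subset\{f(Z)+\eta\mu V\le k_++\omega\eta\mu\}.$$

By (A.5) and the Lipschitz property of $H$, the coverage is within $2\omega+o(1)$ of $1-\alpha$. Let $\omega\to0$. The second assertion follows from $\hat c\le\hat q+\eta\hat\mu$. □

**Proof of Theorem 3.2.** Choose $\eta$ with $\eta/\delta_n\to\infty$ and $\eta\,\mathbb ET(Z)\sqrt{\log(Mn)}\to0$. Since $\mathbb E\mu=\mathbb E\mu^\circ\le C\,\mathbb ET(Z)$, we have $\eta\mu\sqrt{\log(Mn)}=o_P(1)$. On the event (A.6), $k_--2\eta\mu\le\hat q\le k_+$. In view of (A.5), it suffices to show for $x$-measurable $k$ that

$$\mathbb P[|f(Z)-k|\le2\eta\mu]\to0.\tag{A.7}$$

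Write $\varepsilon_t=Q(U_t)$ with i.i.d. uniform $U_t$, where for $t\in I$ the variable $U_t$ is $U_t^0$ or $U_t^1$ as in Lemma A.3. Fix $u_0\in(0,1/4)$ with $r(2u_0)>0$, and let

$$A=\{1\le t\le n:\ u_0\le\min(U_t,1-U_t)\le2u_0\}.$$

Once $a<u_0$, replacing $U_t$ by $1-U_t$ for some of the $t\in A$ preserves the joint law and changes neither $x$ nor $A$. Condition on $x$, on $A$, on $U_t$ for $t\notin A$, and on $\min(U_t,1-U_t)$ for $t\in A$. The $\varepsilon_t$, $t\in A$, are then independent. Each takes two equally likely values whose distance lies in $[r(2u_0),r(u_0)]$.

Let $v_{jt}$, $1\le t\le n$, be the coefficient of $\varepsilon_t$ in $\langle w_j,Z\rangle$. Then $\|v_j\|_2\ge\|w_j\|_2/\|\phi\|_1$ and $\|v_j\|_\infty\le\|\psi\|_1\|w_j\|_\infty$. Each $t$ belongs to $A$ independently with probability $2u_0$. By Hoeffding's inequality,

$$\sum_{t\in A}v_{jt}^2\ge u_0\|v_j\|_2^2\quad\text{for all }j$$

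with probability at least $1-M\exp(-1/(C\tau_n^2))$, which tends to one. On this event, the conditional standard deviations of the $\langle w_j,Z\rangle$ are bounded below, and the standardized centered summands are bounded by $C\tau_n$.

We use two results from Chernozhukov et al. (2017, Prop. 2.1 and Lemma A.1). First, a sum of $n$ independent centered vectors in $\mathbb R^M$, with unit coordinate variances and summands bounded by $\tau$, differs from its Gaussian analogue by at most $C(\tau^2\log^7(Mn))^{1/6}$ on rectangles. Second, by Nazarov's inequality, moving all faces of an orthant by at most $w$ changes its probability under that Gaussian law by at most $Cw\sqrt{\log(Mn)}$.

The event in (A.7) is a difference of two orthants. Its conditional probability is thus at most

$$C(\tau_n^2\log^7(Mn))^{1/6}+C\eta\mu\sqrt{\log(Mn)}=o_P(1).\qquad\square$$

For the last theorem, let $F_N^\flat$ be the law obtained by replacing $Q$ by its average on each of $(0,1/N)$ and $(1-1/N,1)$. Note that $D_F(u)=\int_0^ur$ and $|Q(v)-Q(v')|\le|r(v)-r(v')|$. Under (a), Karamata's theorem (Bingham et al., 1987, Ch. 1.5) gives

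$$\int_0^u\{r(v)-r(u)\}\,dv=o(u\,r(u)),\qquad u\to0.\tag{A.8}$$

Also $|D_{G'}-D_G|\le2\rho(G',G)D_G$. Hence $\rho$ is symmetric and satisfies the triangle inequality up to factors which tend to one with the distance between the reference laws.

**Lemma A.4** *Under (A1) and (a), $\mathbb E\rho(\varepsilon^\circ,F_N^\flat)\to0$.*

*Proof:* All curves involved are linear on the two end cells, and $L_{F_N^\flat}=L_F$ between them. By symmetry it suffices to bound

$$|L_{\varepsilon^\circ}(1-u)-L_F(1-u)|/D_F(u),\qquad1/N\le u\le1/2.$$

With uniform order statistics $U_{(i)}$, the numerator is at most

$$u|\bar\varepsilon|+\int_0^u|Q(U_{(\lceil Nv\rceil)})-Q(v)|\,dv.$$

The first term is negligible by (3.2). The variables $\Lambda=\max_ii/(NU_{(i)})$ and $\Lambda'=\max_iNU_{(i)}/i$ are tight, and $\mathbb P[\Lambda>\lambda]=1/\lambda$ for $\lambda\ge1$ (Shorack and Wellner, 1986, Chs. 9 and 10).

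Fix $\lambda\ge1$ and $\omega>0$, and suppose $\Lambda,\Lambda'\le\lambda$. For $v\ge1/N$ we have $U_{(\lceil Nv\rceil)}/v\in[1/\lambda,2\lambda]$. By slow variation there is $v_0>0$ such that the integrand is at most $\omega r(v)$ on $[1/N,v_0]$. By (A.8), the integral over $(0,1/N)$ is $o(r(1/N)/N)=o(D_F(u))$. This handles $u\le v_0$. For $u\ge v_0$, the denominator is bounded below and the integral is bounded by a $W_1$-distance which is $o_P(1)$. So the supremum of the ratio tends to zero in probability.

For uniform integrability, use $U_{(\lceil Nv\rceil)}\ge v/\Lambda$ to get

$$0\le L_{\varepsilon^\circ}(1-u)\le u|\bar\varepsilon|+\Lambda D_F(u/\Lambda)\le C(|\bar\varepsilon|+\Lambda^{1/4})D_F(u).$$

The last step is Potter's bound for the slowly varying function $D_F(u)/u$. Hence the supremum of the ratio has a bounded second moment. □

**Proof of Theorem 3.3.**

*(a) implies (b).* The quantile coupling and (A.8) give $W_1(F,F_N^\flat)=o(r(1/N)/N)$. Replacing all innovations by draws from $F_N^\flat$ therefore changes the law of $f(Z)$, in the distance $d$, by at most

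$$o(r(1/N)/N)\sum_{t\le n}S(1_t).\tag{A.9}$$

We show that this is $o(1)\mathbb ET(Z)$. By Jensen's inequality and (A.2), $\kappa\le C\,\mathbb ET(Z)$. Since $r(1/N)=O(N^{1/4})$, formula (A.1) disposes of the terms $t\le p$.

For the other terms, let $\varsigma_t$ be independent random signs. Let $\nu\in I$ be the position of the largest $|\varepsilon_t|$, with ties broken at random. It is uniform on $I$ and independent of $|\varepsilon_\nu|$. By symmetrization and Jensen's inequality,

$$2\,\mathbb ET(Z)\ge\mathbb ES\big((\varsigma_t\varepsilon_t)_{t\in I}\big)\ge\mathbb E[|\varepsilon_\nu|S(1_\nu)]=\mathbb E|\varepsilon_\nu|\,N^{-1}\sum_{t\in I}S(1_t).$$

The range of $(\varepsilon_t)_{t\in I}$ is at least $r(1/N)$ with probability bounded away from zero. Thus $\mathbb E|\varepsilon_\nu|\ge r(1/N)/C$, and (A.9) is $o(1)\mathbb ET(Z)$.

By Lemmas A.2 and A.4, $\rho(\hat F,F_N^\flat)=o_P(1)$. Lemma 3.2(i) lets us pass from $F_N^\flat$ to $\hat F$ at cost $o_P(1)\mathbb ET(Z)$. Finally, (A.4) also holds for the usual scheme, because its innovations are stationary. This proves (b).

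*(a) implies (c).* By Lemma A.4 there are nonrandom centered vectors $x_n\in\mathbb R^I$ with $\rho(x_n,F_N^\flat)\to0$, and for them $\mathbb E\rho(\varepsilon^\circ,x_n)\to0$. The law of $f(Z)$ is the mixture of the laws $\mathcal L(\varepsilon^\circ,\sqrt N\bar\varepsilon)$. By (A.3), its distance from $\mathcal L(x_n)$ is at most

$$\{2\,\mathbb E\rho(\varepsilon^\circ,x_n)+C\,W_1(\sqrt N\bar\varepsilon,\sigma\zeta)\}\,\mu(x_n)=o(1)\mu(x_n).$$

Taking $f=T$ shows that $\mu(x_n)/\mathbb ET(Z)\to1$ uniformly. Lemma A.1 and Theorem 3.1(ii) now give (c).

*Either (b) or (c) implies (a).* Let $f(z)=T(z)$ be the range of the numbers $\sum_{j<t}\phi_jz_{t-j}$, $t\in I$. For this seminorm $\kappa\le2\|\phi\|_1$. If $x$ is a random sequence with $\sup_t\mathbb E|x_t|\le w$, then $T(\Psi x)$ differs in $L^1$ from the range of $(x_t)_{t\in I}$ by at most

$$2w\|\psi\|_1\sum_{j>p}j|\phi_j|=O(wb_n),$$

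where we used (A3). In particular $\mathbb E|T(Z)-R|\to0$, with $R$ the range of $(\varepsilon_t)_{t\in I}$.

In both schemes, the range of the resampled innovations on $I$ is at most that of $\hat\varepsilon$. The latter equals $ND_{\hat\varepsilon}(1/N)$, which is $(1+o_P(1))R$ by Lemma A.2. Together with (A.4), this gives

$$\mathbb E^*(T(Z^*)-R)_+=o_P(1+R)=o_P(\mathbb ER),$$

and the same for $Z^\dagger$. Put $g_n(c)=\mathbb E(R-c)_+$. Either (b) or (c) then implies $g_n(R)=o_P(\mathbb ER)$.

The function $g_n$ is nonincreasing, and $\mathbb P[R\le r(2/N)]\ge(1-4/N)^N$ is bounded away from zero. Hence $g_n(r(2/N))=o(\mathbb ER)$. It follows that $\mathbb ER\le(1+o(1))r(2/N)$. Since $\mathbb P[R\ge r(1/N)]$ is also bounded away from zero,

$$r(1/N)-r(2/N)\le C\,g_n(r(2/N))=o(r(2/N)).$$

As $N\sim n$, for every small $u$ the interval $[u,3u/2]$ lies in some $[1/N,2/N]$. Thus $r(u)/r(3u/2)\to1$, and (a) follows by monotonicity. Only a pair with $f=T$ was used, which proves the last sentence of the theorem. □

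## References

[1] Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: confidence regions. Ann. Statist. **38** 51-82.

[2] Austern, M. and Syrgkanis, V. (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

[3] Baxter, G. (1962). An asymptotic result for the finite predictor. Math. Scand. **10** 137-144.

[4] Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. Ann. Statist. **9** 1196-1217.

[5] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). Regular Variation. Cambridge Univ. Press.

[6] Bühlmann, P. (1996). Confidence regions for trends in time series: a simultaneous approach with a sieve bootstrap. Manuscript, Dept. of Stat., U.C. Berkeley.

[7] Bühlmann, P. (1997). Sieve bootstrap for time series. Bernoulli **3** 123-148.

[8] Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. Econometrica **88** 2547-2574.

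[9] Cavaliere, G., Georgiev, I. and Taylor, A.M.R. (2016). Sieve-based inference for infinite-variance linear processes. Ann. Statist. **44** 1467-1494.

[10] Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). Normal Approximation by Stein's Method. Springer, Heidelberg.

[11] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Th. and Rel. Fields **162** 47-70.

[12] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. Ann. Probab. **45** 2309-2352.

[13] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[14] Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. Ann. Statist. **48** 3643-3671.

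[15] Donoho, D.L. (1995). De-noising by soft-thresholding. IEEE Trans. Inform. Theory **41** 613-627.

[16] Dümbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. Ann. Statist. **29** 124-152.

[17] Freedman, D.A. and Lane, D. (1983). A nonstochastic interpretation of reported significance levels. J. Bus. Econom. Statist. **1** 292-298.

[18] Friedrich, M., Smeekes, S. and Urbain, J.-P. (2020). Autoregressive wild bootstrap inference for nonparametric trends. J. Econometrics **214** 81-109.

[19] Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une série aléatoire. Ann. Math. **44** 423-453.

[20] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58** 13-30.

[21] Khismatullina, M. and Vogt, M. (2020). Multiscale inference and long-run variance estimation in non-parametric regression with time series errors. J. R. Statist. Soc. B **82** 5-37.

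[22] Kreiss, J.-P. (1988). Asymptotic Statistical Inference for a Class of Stochastic Processes. Habilitationsschrift, Universität Hamburg.

[23] Kreiss, J.-P., Paparoditis, E. and Politis, D.N. (2011). On the range of validity of the autoregressive sieve bootstrap. Ann. Statist. **39** 2103-2130.

[24] LePage, R. and Podgórski, K. (1996). Resampling permutations in regression without second moments. J. Multivariate Anal. **57** 119-141.

[25] Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). Inequalities: Theory of Majorization and Its Applications, 2nd ed. Springer, New York.

[26] Shaked, M. and Shanthikumar, J.G. (2007). Stochastic Orders. Springer, New York.

[27] Shorack, G.R. and Wellner, J.A. (1986). Empirical Processes with Applications to Statistics. Wiley, New York.

[28] Wu, W.B. and Zhao, Z. (2007). Inference of trends in time series. J. R. Statist. Soc. B **69** 391-410.
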